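# Testing Divergence Frontiers of Generative Models: A Classification of Sample Complexities

Claude

*Autonomous unpublished manuscript*

## Abstract

A divergence frontier describes how a generative model differs from its target. In practice it is computed after quantizing both distributions to $k$ cells, and estimating it takes nearly as many samples as there are cells. We determine which conclusions about a frontier can be reached with polynomially fewer samples.

A closed property of frontiers can be tested with $k^{1-\Omega(1)}$ samples if and only if it depends only on the set of values of the likelihood ratio and bounds their number. Apart from disjointness of supports, every such property has sample complexity $\Theta(k^{1-1/(2D-1)})$ for an explicit integer $D$. Closeness testing, with exponent $2/3$, is thus the first level of an infinite hierarchy. Testing whether the model is a truncation of the target has exponent $4/5$, and testing whether it only drops and invents modes has exponent $6/7$.

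We also determine, up to constant factors, the cost of tolerating approximation error at every level, and the cost of distinguishing any two given frontiers. For any number of distributions, a convex property admits polynomial savings exactly when it is algebraic.

## 1 Introduction

A generative model $Q$ can fail to match a target $P$ in two ways. It can produce data that are implausible under $P$, a type I error, or miss data that are plausible under $P$, a type II error. Divergence frontiers (Djolonga et al., 2020) record both failures, and the MAUVE scores of Pillutla et al. (2021, 2023) summarize them for text and images.

These scores are computed by quantizing the data to $k$ cells. A large $k$ is desirable, since errors inside a cell are invisible. However, the plug-in estimator of Pillutla et al. (2023) has an error bound of $\tilde O(\sqrt{k/n})$ from $n$ samples, which asks for $n\gtrsim k$. Even optimal estimators of distances save only a logarithm (Valiant and Valiant, 2017). Yet $k^{2/3}$ samples suffice to decide whether the frontier is trivial, that is, whether $P=Q$ (Chan et al., 2014).

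The diagnostic questions that motivate frontiers lie between detection and estimation. Has the model only lost diversity? Is it correct wherever it overlaps with the target? Would a few well-chosen cells capture its entire error? We ask how many samples each such question requires.

### 1.1 Contributions

**Distinguishing Two Frontiers (Section 3.1).** For any two frontiers of quantized distributions, we find the sample complexity up to constant factors. It is $\Theta(k/\log k)$ if the two likelihood ratios take the same set of values. Otherwise it is $\Theta(k^{1-1/j})$, where the integer $j$ is read from the way those values interlace. Every $j\ge2$ occurs.

**Classifying All Properties (Section 3.2).** Our main theorem gives the exponent of the sample complexity for every closed set of frontiers. The possible exponents are

$$\tfrac12,\ \tfrac23,\ \tfrac45,\ \tfrac67,\ \tfrac89,\ \dots,\ \text{and } 1.$$

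Whenever the exponent is below one, the bounds match up to constant factors. Table 1 gives examples.

| Property to be tested | Sample complexity |
|---|---|
| $P$ and $Q$ have disjoint supports | $\Theta(k^{1/2})$ |
| $Q=P$ (previously known) | $\Theta(k^{2/3})$ |
| $Q$ is a truncation of $P$, that is, $Q=P(\cdot\mid E)$ for some $E$ | $\Theta(k^{4/5})$ |
| $P$ and $Q$ are proportional on their common support | $\Theta(k^{6/7})$ |
| Some merging into $q$ cells preserves the frontier | $\Theta(k^{1-1/(4q-1)})$ |
| $\log(P/Q)$ takes values in $\alpha\mathbb Z\cup\{\pm\infty\}$, for given $\alpha>0$ | $k\exp(-\Theta(\sqrt{\log k}))$ |
| $Q\le\beta P$, for given $\beta>1$ | $\Theta(k/\log k)$ |
| MAUVE is at least a given nontrivial threshold | $\Theta(k/\log k)$ |

**Table 1:** Consequences of the classification, at a fixed small separation.

**Tolerance (Section 3.3).** We determine how the cost grows when the property is only required to hold approximately. The answer includes the exact logarithmic factor.

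**Several Models (Section 3.4).** For any number of distributions, the convex properties testable with $k^{1-\Omega(1)}$ samples are those given by homogeneous polynomial identities among the probabilities. A nondegenerate irreducible identity of degree $d$ has exponent $1-1/(4d-1)$.

## 2 Background and Setup

### 2.1 Divergence Frontiers

Let $P,Q$ be distributions on $[k]$ and let $R_\lambda=\lambda P+(1-\lambda)Q$. Their divergence frontier is the curve

$$\mathcal F(P,Q)=\{(\mathrm{KL}(P\|R_\lambda),\mathrm{KL}(Q\|R_\lambda)):\lambda\in(0,1)\}.$$

The linearized cost $J_\lambda=\lambda\,\mathrm{KL}(P\|R_\lambda)+(1-\lambda)\,\mathrm{KL}(Q\|R_\lambda)$ is the minimum of $\lambda x+(1-\lambda)y$ over this curve. We set $J_0=J_1=0$. Pillutla et al. (2023) study three summaries: $J_{1/2}$, the integral $2\int_0^1J_\lambda\,d\lambda$, and MAUVE. The last is the area under the image of the curve by $(x,y)\mapsto(e^{-cx},e^{-cy})$.

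We use an equivalent description that extends to $m\ge2$ distributions $P_1,\dots,P_m$. Let $\Delta$ be the probability simplex in $\mathbb R^m$. For each cell $x$ of positive mass, put

$$s_x=\frac1m\sum_iP_i(x),\qquad z_x=\frac{(P_1(x),\dots,P_m(x))}{ms_x}\in\Delta .$$

The *Blackwell measure* of the tuple is $\mu=\sum_xs_x\delta_{z_x}$ (Blackwell, 1951). As $k$ varies, these measures form the set $\mathcal M$ of finitely supported probability measures on $\Delta$ with mean $(1/m,\dots,1/m)$. We write $\mathcal M(S)$ for those supported in $S$. We give $\mathcal M$ the 1-Wasserstein distance $W$ with ground metric $\frac12\|\cdot\|_1$.

When $m=2$ we identify $\Delta$ with $[0,1]$ through $z=P(x)/(P(x)+Q(x))$. An atom at $0$ is a pure type I error, and an atom at $1$ is a pure type II error. Equal distributions give $\delta_{1/2}$, and disjoint ones give $\mu_\perp=\frac12(\delta_0+\delta_1)$. Note that $W(\mu,\delta_{1/2})=\mathrm{TV}(P,Q)/2$.

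**Property 1.** *For $m=2$, the frontier and the Blackwell measure determine each other. The correspondence is uniformly continuous in both directions, for the distances $W$ and $\sup_\lambda|J_\lambda-J'_\lambda|$. The three summaries are continuous functions of $\mu$.*

We therefore treat sets of frontiers as subsets of $\mathcal M$.

### 2.2 Comparing Generative Models by Testing

A *sample of size $n$* consists of $\mathrm{Poi}(n/m)$ independent draws from each $P_i$. Using fixed sample sizes changes our results only by constant factors. Cell $x$ then has *rate* $t_x=ns_x$, and its count vector $N_x$ has independent $\mathrm{Poi}(t_xz_{x,i})$ coordinates.

For $A,B\subset\mathcal M$, let $N_k(A,B)$ be the infimal sample size at which some test decides between $\mu\in A$ and $\mu\in B$. The test must have error at most $1/3$ for every tuple on $[k]$ that satisfies either hypothesis.

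A *property* is a nonempty proper subset $A\subset\mathcal M$ that is closed in $\mathcal M$. Its sample complexity at separation $\varepsilon$ and tolerance $\delta$ is

$$N_k(A;\varepsilon,\delta)=N_k\big(\{\mu:W(\mu,A)\le\delta\},\ \{\mu:W(\mu,A)\ge\varepsilon\}\big).$$

We omit $\delta$ when it is zero. All asymptotic statements are for $k\to\infty$. Constants $c,C$ may depend on $m$, the hypotheses and $\varepsilon$, but never on $k$ or $\delta$.

## 3 Sample Complexity of Testing Divergence Frontiers

We take $m=2$ until Section 3.4. Complete proofs are in the appendix.

### 3.1 Distinguishing Two Frontiers

**Definition 2.** A polynomial $h$ *separates* finite sets $S_0,S_1\subset\Delta$ if $h\le0$ on $S_0$, $h\ge0$ on $S_1$, and $h$ is nonzero at some point of $S_0\cup S_1$.

**Theorem 3.** *Let $\mu_0\ne\mu_1$ in $\mathcal M$ have supports $S_0,S_1$. If $S_0\ne S_1$, let $D$ be the least degree of a separating polynomial. Then*

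$$N_k(\mu_0,\mu_1)\asymp\begin{cases}k/\log k,&S_0=S_1,\\ k^{1-1/(2D-1)},&S_0\ne S_1\text{ and }S_0\cap S_1\cap(0,1)\ne\emptyset,\\ k^{1-1/D},&\text{otherwise.}\end{cases}$$

Since the two measures have equal means, $D\ge2$. Lemma 9 computes $D$ by counting sign changes.

For example, a model that drops half of the target's mass has support $\{1/3,1\}$. A model that reproduces the target half of the time, and otherwise produces impossible data, has support $\{0,2/3\}$. Here $D=3$, so telling these two failures apart takes $\Theta(k^{2/3})$ samples. If both models are also exact on a further part of the space, both supports gain the point $1/2$ and the cost rises to $\Theta(k^{4/5})$.

To obtain the exponent $1-1/j$ for any $j\ge2$, put mass $2^{1-j}\binom ji$ at $i/j$. Use even $i$ for $\mu_0$ and odd $i$ for $\mu_1$.

### 3.2 Arbitrary Properties

**Definition 4.** A property $A$ is a *support property* if membership of $\mu$ in $A$ depends only on $\operatorname{supp}\mu$. The *index* of $\mu$ is the number of its atoms, with atoms in $(0,1)$ counted twice. The index of $A$ is the supremum of the indices of its members.

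**Theorem 5 (Classification).** *Let $A$ be any property, and let $D$ be its index. The following hold for every sufficiently small fixed $\varepsilon>0$.*

*(a) If $A=\{\mu_\perp\}$, then $N_k(A;\varepsilon)\asymp\sqrt k$.*

*(b) If $A$ is any other support property with $D<\infty$, then $N_k(A;\varepsilon)\asymp k^{1-1/(2D-1)}$.*

*(c) If $A$ is a support property with $D=\infty$, then $k^{1-o(1)}\le N_k(A;\varepsilon)\le Ck/\log k$.*

*(d) If $A$ is not a support property, then $N_k(A;\varepsilon)\asymp k/\log k$.*

Some consequences are as follows.

- Truncations, together with their limit $\mu_\perp$, are the measures supported in some $\{a,1\}$. They have index $3$.
- Pairs that are proportional on their common support are those supported in some $\{0,a,1\}$. They have index $4$.
- By strict convexity, merging cells preserves the frontier exactly when the likelihood ratio is constant on each merged group. Admitting such a merging into $q$ cells has index $2q$.
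- A single frontier is a support property exactly when it has at most two atoms. Testing identity to a given frontier therefore costs $k^{1/2}$, $k^{2/3}$, $k^{4/5}$, $k^{6/7}$ or $k/\log k$.
- The measures $(1-w)\delta_{1/2}+w\mu_\perp$, for $0<w<1$, share one support. So case (d) covers any threshold on a continuous summary that lies strictly between its values at $\delta_{1/2}$ and $\mu_\perp$.

*Proof Sketch.* A cell observed $\ell$ times gives an unbiased estimate of any polynomial of degree $\ell$ in $z_x$. Such cells reveal moments of a reweighted version of $\mu$, with weights that depend on the unknown masses $s_x$. Only the support survives this reweighting. A support of index $D$ is the zero set of a nonnegative polynomial of degree $D$, and of none of lower degree. Light cells produce a signal of order $n(n/k)^{D-1}$ in that degree, while cells of mass about $1/n$ produce noise of order $\sqrt n$. Equating the two gives (b). The lower bounds choose cell masses that cancel all lower degrees while keeping the two frontiers exactly as prescribed. ∎

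No single rate can replace the bounds in case (c).

**Proposition 6.** *Let $S\subsetneq[0,1]$ be closed, with points on both sides of $1/2$, and let $\varepsilon$ be sufficiently small.*

*(a) If $S$ contains an interval of positive length, then $N_k(\mathcal M(S);\varepsilon)\asymp k/\log k$.*

*(b) If $S=\{0,1\}\cup\{(1+e^{-\alpha j})^{-1}:j\in\mathbb Z\}$ with $\alpha>0$, then $N_k(\mathcal M(S);\varepsilon)=k\exp(-\Theta(\sqrt{\log k}))$.*

### 3.3 Tolerance to Approximation Error

A real model will rarely satisfy a support property exactly. The next result shows how much of the saving remains. Write

$$n_D=k^{1-1/(2D-1)},\qquad \mathcal R_D(k,\delta)=n_D+\frac{k\,\delta^{1/(D-1)}}{\log(2+\delta\sqrt{n_D})}.$$

**Theorem 7.** *In case (b) of Theorem 5, there is $\delta_0>0$ such that $N_k(A;\varepsilon,\delta)\asymp\mathcal R_D(k,\delta)$, uniformly over $0\le\delta\le\delta_0$.*

A tolerance of $n_D^{-1/2}$ is therefore free. Any polynomially small tolerance retains a polynomial saving, and a constant tolerance brings the cost to $k/\log k$.

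### 3.4 Extension to Several Models

Call $Z\subset\Delta$ *algebraic* if it is the set of common zeros in $\Delta$ of a family of polynomials. Polynomials are regarded as functions on the affine hull of $\Delta$.

**Theorem 8.** *Let $m\ge2$, and let $\varepsilon$ be sufficiently small.*

*(a) Let $A$ be a convex property. If $A=\mathcal M(Z)$ for an algebraic set $Z$, then $N_k(A;\varepsilon)=O(k^{1-c})$ for some $c>0$ depending only on $Z$. Otherwise $N_k(A;\varepsilon)=k^{1-o(1)}$.*

*(b) Let $g$ be an irreducible real polynomial of degree $d$, and let $Z=\Delta\cap\{g=0\}$. Suppose $g$ has a zero with nonzero gradient in the interior of $\Delta$. Suppose also that the center of $\Delta$ lies in the relative interior of $\operatorname{conv}Z$. Then $N_k(\mathcal M(Z);\varepsilon,\delta)\asymp\mathcal R_{2d}(k,\delta)$, uniformly over $0\le\delta\le\delta_0$ for some $\delta_0>0$.*

For instance, testing whether a third distribution equals the frontier mixture $R_\lambda$ costs $\Theta(k^{2/3})$. Now consider a geometric mixture $P_3=P_1^\beta P_2^{1-\beta}/\zeta$, with given $\beta,\zeta\in(0,1)$.

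- If $\beta=a/d$ in lowest terms, the identity $(\zeta z_3)^d=z_1^az_2^{d-a}$ is irreducible. The cost is $\Theta(k^{1-1/(4d-1)})$.
- If $\beta$ is irrational, no nonzero polynomial vanishes on the curve. The cost is $k^{1-o(1)}$.

## 4 Related Work

### 4.1 Divergence Frontiers for Generative Models

Sajjadi et al. (2018) introduced precision–recall curves for generative models, and Djolonga et al. (2020) placed them in a family of divergence frontiers. Liu et al. (2021) and Pillutla et al. (2023) bound the statistical and quantization errors of estimated frontiers. We work in their setting of two unknown distributions on $k$ cells.

Recent work considers stronger access. Aiyer et al. (2026) study the ranking of fully known models, and Price et al. (2026) estimate total variation from samples at chosen prefixes. Our tests use only independent samples.

### 4.2 Testing and Estimating Discrete Distributions

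The two ends of our classification were known. The rate $k^{2/3}$ for closeness is due to Batu et al. (2013), Valiant (2011) and Chan et al. (2014). The rate $k/\log k$ for estimating distances is due to Valiant and Valiant (2017), with refinements by Jiao et al. (2018). Canonne et al. (2022) determined the cost of tolerant closeness testing up to a logarithmic factor, including its dependence on $\varepsilon$. Their problem is the case $A=\{\delta_{1/2}\}$ of Theorem 7.

Valiant (2011) gives a canonical tester for continuous symmetric properties, optimal up to subpolynomial factors and a slack in the thresholds. Daskalakis et al. (2018) determine which pairs of several standard distances allow strongly sublinear identity and closeness testing. Neither work characterizes the possible exponents for general properties of a likelihood ratio. Individual exponents such as $6/7$ arise in conditional independence testing (Canonne et al., 2018), also through unbiased estimates of polynomials. The arithmetic distinction in Section 3.4 resembles the gap between integer and noninteger orders in Rényi entropy estimation (Acharya et al., 2017).

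Our proofs build on several established ideas.

- Moment matching comes from Raskhodnikova et al. (2009) and Valiant (2011). Its duality with polynomial inequalities is developed by Wu and Yang (2016).
- Masking light cells by heavy ones goes back to Batu et al. (2013).
- Our estimator weights are a variant of the smoothed Good–Toulmin weights of Orlitsky et al. (2016).
- The index is twice the classical index of moment theory (Karlin and Studden, 1966).

## 5 Recommendations and Limitations

**Matching the Quantization to the Question.** With $n$ samples, one can use about $n\log n$ cells to estimate a score. One can use $n^{5/4}$ cells to test for pure truncation, and $n^{3/2}$ cells to detect a difference. None of these orders can be improved in the worst case.

**Scope.** The quantizer is assumed fixed, or learned from separate data. We do not optimize the dependence on $\varepsilon$ or treat unequal sample sizes; Bhattacharya and Valiant (2015) treat the latter for closeness. For general support properties of infinite index, we determine the exponent but not the subpolynomial factor.

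## Appendix

Appendix A proves elementary facts about frontiers. Appendices B and C prove upper and lower bounds for any $m$. Appendix D deduces the results of Section 3.

## A Properties of the Divergence Frontiers

**Proof of Property 1.** Each coordinate of the frontier is an integral against $\mu$, so $\mu$ determines the frontier. The frontier in turn determines $J$. With $w=2z-1$,

$$\frac{d^2J_\lambda}{d\lambda^2}=-4\int\frac{w^2}{1+(2\lambda-1)w}\,d\mu .$$

Expanding at $\lambda=1/2$ recovers all moments of $w$ of order at least two. The lower moments are fixed, so $J$ determines $\mu$.

This argument applies to every probability measure on $[0,1]$ with mean $1/2$, and these form a compact set. Moreover, $J_\lambda$ is the integral of a function that is jointly continuous in $(\lambda,z)\in[0,1]^2$. Hence $\mu\mapsto J$ is a continuous injection on a compact set, and is uniformly continuous in both directions.

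Continuity of the two linear summaries is immediate. MAUVE is the area of

$$\{(e^{-cx},e^{-cy}):\lambda x+(1-\lambda)y\ge J_\lambda\text{ for all }\lambda\in[0,1]\}.$$

Changing $J$ uniformly by at most $\eta$ changes this area by a factor of at most $e^{2c\eta}$. ∎

**Lemma 9.** *Let $S_0\ne S_1$ be finite subsets of $[0,1]$, and put $\pi(z)=\prod_{a\in S_0\cap S_1}(z-a)$. Label each point of $S_1\setminus S_0$ by the sign of $\pi$, and each point of $S_0\setminus S_1$ by the sign of $-\pi$. If the labels change $v$ times from left to right, the least separating degree is $D=|S_0\cap S_1|+v$. It is attained by a polynomial $\pm\prod_{i=1}^D(z-b_i)$, with $b_i\in[0,1]$, that has no zero on $S_0\triangle S_1$.*

*Proof.* A separating polynomial vanishes on $S_0\cap S_1$. It therefore equals $\pi g$, where $g\ne0$ weakly alternates in sign at some $v+1$ points. Suppose $\deg g<v$. Then the divided difference of $g$ at these points is zero. Its coefficients alternate in sign, so $g$ vanishes at all $v+1$ points, a contradiction. Conversely, take $g$ with one root in each gap where the label changes. ∎

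**Lemma 10.** *Let $S\subset[0,1]$ be closed, with $\min S\le1/2\le\max S$. If $W(\nu,\mathcal M(S))\ge\varepsilon$, then $\nu\{z:\operatorname{dist}(z,S)\ge\varepsilon/4\}\ge\varepsilon/4$.*

*Proof.* Move each atom of $\nu$ to a nearest point of $S$. This costs $e=\int\operatorname{dist}(z,S)\,d\nu$ and changes the mean by at most $e$. Restore the mean by moving mass to $\min S$ or to $\max S$. This second move goes in one direction, so its cost equals the change in mean. Thus $2e\ge\varepsilon$. The claim follows because all distances are at most one. ∎

## B Proofs of Upper Bounds

### B.1 Estimating Reweighted Moments

**Lemma 11.** *Fix $\eta\in(0,1/2]$. There is an integer $M$ with the following property. For every integer $r\ge1$, there is a sequence $\omega$ with $\omega(0)=0$, $|\omega|\le2^{Mr}$, and $\omega(i)=\omega_\infty\in[0,1]$ for $i\ge Mr$, such that $\phi(t)=\mathbb E\,\omega(\mathrm{Poi}(t))$ satisfies*

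$$(1-\eta)(1-e^{-rt})\le\phi(t)\le1-e^{-rt}\qquad(t\ge0).$$

*For $r=1$ one can take $\omega(i)=\mathbb 1\{i\ge1\}$.*

*Proof.* The case $r=1$ is immediate. For $r\ge2$, let $\mathsf L_j(t)=\sum_i\binom ji(-t)^i/i!$ be the Laguerre polynomials. We use three classical facts, valid for $t\ge0$ and $0\le w<1$ (Szegő, 1975):

$$|\mathsf L_j(t)|\le e^{t/2},\qquad (e^{-t}\mathsf L_j)'=-e^{-t}\sum_{i\le j}\mathsf L_i,\qquad \sum_jw^j\mathsf L_j(t)=\frac{e^{-tw/(1-w)}}{1-w}.$$

The first two give $0\le1-e^{-t}\mathsf L_j(t)\le\min\{2,(j+1)t\}$. With $w=1-1/r$, the third gives

$$\frac1r\sum_{j\ge0}w^j\big(1-e^{-t}\mathsf L_j(t)\big)=1-e^{-rt}.$$

Put $\omega(i)=r^{-1}\sum_{j<Mr}w^j\big(1-(-1)^i\binom ji\big)$, which has the stated size and limit. Then $\phi$ is the series above restricted to $j<Mr$. The omitted terms are nonnegative, and their sum is at most

$$w^{Mr}\min\{2,(M+1)rt\}\le2(M+1)e^{-M}(1-e^{-rt}).$$

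Choose $M$ with $2(M+1)e^{-M}\le\eta$. ∎

Fix $D\ge2$ and draw $D$ independent samples of size $n$, with count vectors $N_x^1,\dots,N_x^D$. Let $h=g_1\cdots g_D$ be a product of linear forms on $\mathbb R^m$ with coefficients in $[-1,1]$. Define

$$U(h)=\sum_xU_x,\qquad U_x=g_1(N_x^1)\prod_{j=2}^D\omega(|N_x^j|)\,g_j\!\left(\frac{N_x^j}{|N_x^j|}\right).$$

Here $|N|$ is the sum of the coordinates of $N$, and a factor with $N_x^j=0$ is zero.

**Lemma 12.** *The $U_x$ are independent, and*

$$\mathbb EU_x=t_x\phi(t_x)^{D-1}h(z_x),\qquad\operatorname{Var}U_x\le C^r\,t_x\min\{1,t_x\}^{D-1},$$

*where $C$ depends only on $D$ and $\eta$. For $r=1$, the factor $C^r$ can be replaced by an absolute constant times $D$.*

*Proof.* Drop the subscript $x$, and call the $D$ independent factors $Y_1,\dots,Y_D$. Given $|N|\ge1$, the vector $N/|N|$ has mean $z$. This gives the expectation. Also $\operatorname{Var}Y_1\le t$ and $\mathbb EY_1^2\le t+t^2$.

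For $t\le1$ and $j\ge2$, we have $\mathbb EY_j^2\le4^{Mr}t$. Multiplying second moments gives the variance bound.

For $t\ge1$ and $j\ge2$, condition on $|N^j|=i$. The mean of $(Y_j-\omega_\infty g_j(z))^2$ is at most $1/i$ if $i\ge Mr$, and at most $(2^{Mr}+1)^2$ otherwise. In both cases it is at most $C^r/(i+1)$. Since $\mathbb E(1+\mathrm{Poi}(t))^{-1}\le1/t$, we get $\operatorname{Var}Y_j\le C^r/t$. Now use

$$\operatorname{Var}\prod_jY_j\le\sum_j\operatorname{Var}Y_j\prod_{i\ne j}\mathbb EY_i^2 .$$

For $r=1$ and $j\ge2$, we have $|Y_j|\le\mathbb 1\{N^j\ne0\}$ and $\operatorname{Var}Y_j\le2/t$. The same argument then gives the last claim. ∎

The monomials of degree $D$ form a basis for the polynomials of degree at most $D$ on $\Delta$. For a general such polynomial $h$, define $U(h)$ by linearity in this basis. Let $\mathcal H$ be a bounded set of these polynomials. Chebyshev's inequality, applied to each monomial, shows that with probability at least $2/3$,

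$$\sup_{h\in\mathcal H}|U(h)-\mathbb EU(h)|\le C_1^r\sqrt n .\tag{1}$$

Cells with $s_x<\gamma/(2k)$ have total mass at most $\gamma/2$, and $\phi(t)\ge\frac14\min\{1,rt\}$. Hence, if $h\ge0$ on $\operatorname{supp}\mu$ and $\mu\{h\ge b\}\ge\gamma$,

$$\mathbb EU(h)\ge\frac{n\gamma b}2\left(\frac14\min\Big\{1,\frac{r\gamma n}{2k}\Big\}\right)^{D-1}.\tag{2}$$

### B.2 The Tests

**Proposition 13.** *If $A$ and $B$ are at positive distance, then $N_k(A,B)=O(k/\log k)$.*

*Proof.* The probability measures on $\Delta$ form a compact set and are determined by their moments. So there are $D\ge2$ and $\gamma>0$ such that any $\mu\in A$ and $\nu\in B$ differ by at least $\gamma$ on some monomial $h$ of degree $D$. For every such monomial,

$$\Big|\frac{\mathbb EU(h)}n-\int h\,d\mu\Big|\le D\Big(\eta+\sum_xs_xe^{-rns_x}\Big)\le D\Big(\eta+\frac k{rn}\Big).$$

Choose $\eta$ small. Next choose $r\asymp\log k$ with $C_1^r\le k^{1/4}$. Finally take $n=Ck/r$ with $C$ large. By (1), all these moments are estimated within $\gamma/3$. ∎

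**Proposition 14.** *Let $\mathcal H$ be a bounded set of polynomials of degree at most $D$ that are nonnegative on $\Delta$. Suppose that:*

- *each $\mu\in A$ is supported in the zero set of some $h\in\mathcal H$;*
- *for some $\gamma>0$, we have $\nu\{h\ge\gamma\}\ge\gamma$ whenever $h\in\mathcal H$ and $W(\nu,A)\ge\varepsilon$.*

*Then $N_k(A;\varepsilon,\delta)\le C\,\mathcal R_D(k,\delta)$ for $0\le\delta\le\delta_0$, for some $\delta_0>0$.*

*Proof.* Take $\eta=1/2$ and put $y=\delta\sqrt{n_D}$. Since $(n_D/k)^{D-1}=n_D^{-1/2}$,

$$\mathcal R_D(k,\delta)=n_D\Big(1+\frac{y^{1/(D-1)}}{\log(2+y)}\Big).\tag{3}$$

Choose $r=\lceil c\log(2+y)\rceil$, with $c$ so small that $\sqrt r\,C_1^r\le C(1+y)$. For a constant $C_2\ge1$, put

$$n=C_2n_D(1+y)^{1/(D-1)}/r,\qquad G=n(1+y)/\sqrt{n_D}.$$

Then $(rn/k)^{D-1}=C_2^{D-1}(n_D^{-1/2}+\delta)$. This is at most one for large $k$ and small $\delta_0$.

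Since $n\ge n_D/r$, the deviation in (1) is at most $CG$. The members of $\mathcal H$ are uniformly Lipschitz, and $\phi\le1$. So under the null, $\inf_h\mathbb EU(h)\le Cn\delta\le CG$. Under the alternative, (2) gives $\inf_h\mathbb EU(h)\ge cC_2^{D-1}G$.

These constants do not depend on $C_2$. For large $C_2$, thresholding $\inf_hU(h)$ therefore succeeds. The total sample size is $Dn\le C\mathcal R_D(k,\delta)$. ∎

## C Proofs of Lower Bounds

### C.1 From Matching Moments to Indistinguishability

A *design* for $\mu$ is a positive measure $\Lambda$ on pairs $(t,z)\in(0,\infty)\times\Delta$ whose $z$-marginal is $\mu$. It specifies how the mass at each atom is divided among cells of different rates. Two designs *agree to order $L$* if

$$\int t^{\ell-1}h(z)\,d(\Lambda_1-\Lambda_0)=0\quad\text{whenever }1\le\ell\le L\text{ and }\deg h\le\ell .$$

In that case we define, for $R\ge1$,

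$$E_R=\sum_{\ell>L}\frac{(1+R)^\ell}{\ell!}\int t^{\ell-1}\,d|\Lambda_1-\Lambda_0| .$$

Let $T=\theta L/(e(1+R))$ with $0<\theta\le1/2$. The inequality $j!\ge(j/e)^j$ gives

$$\int t^{\ell-1}\,d|\Lambda_1-\Lambda_0|\le b\,T^{\ell-1}\ \text{ for all }\ell>L\quad\Longrightarrow\quad E_R\le2(1+R)\,b\,\theta^L.\tag{4}$$

A *mask* is a measure $\beta\eta^{-2}te^{-t/\eta}\,dt\otimes\delta_a$, where $a$ is interior to $\Delta$ and $0<\eta\le1/2$. It has mass $\beta$ and mean rate $2\eta$, and it integrates $t^{-1}$ to $\beta/\eta$. We associate with it the number $R=(\eta\min_ia_i/2)^{-1/2}$.

**Lemma 15.** *Let $\Lambda_0,\Lambda_1$ be designs for $\mu_0,\mu_1\in\mathcal M$ that agree to order $L$. Suppose each $\mu_b$ has at most $k/2$ atoms, and that for $b=0,1$:*

*(i) $n\int t^{-1}\,d\Lambda_b\le k/100$;*

*(ii) $\sum_{a\in\operatorname{supp}\mu_b}\mathbb E_{\Lambda_b}[t\mid z=a]\le10^{-4}$;*

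*(iii) either $nE_1\le1/100$, or both designs dominate one mask and $nE_R^2\le\beta/100$.*

*Then $N_k(\mu_0,\mu_1)\ge n$.*

*Proof.* We first compare two unnormalized experiments. Draw cells $(t,z)$ from a Poisson process of intensity $nt^{-1}\Lambda_b$, and give each cell independent counts $\mathrm{Poi}(tz_i)$. The numbers of cells with count vector $v\ne0$ are independent Poisson variables, with means

$$f_v(\Lambda_b)=n\int e^{-t}t^{|v|-1}\frac{z^v}{v!}\,d\Lambda_b .$$

Expand $e^{-t}$ in a power series. In the difference of these means, the terms containing $t^{\ell-1}$ with $\ell\le L$ cancel. Since $\sum_{|v|=j}z^v/v!=1/j!$,

$$\sum_vR^{|v|}\,|f_v(\Lambda_1)-f_v(\Lambda_0)|\le nE_R .$$

Put $H=\sum_v\big(\sqrt{f_v(\Lambda_1)}-\sqrt{f_v(\Lambda_0)}\big)^2$. We always have $H\le nE_1$. For $|v|=j$, a mask contributes

$$\frac{n\beta}{\eta}\cdot\frac{\eta^j}{(1+\eta)^{j+1}}\cdot\frac{j!\,a^v}{v!}\ \ge\ n\beta R^{-2j}$$

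to both means, and then $H\le nE_R^2/\beta$. In either case of (iii), $H\le1/100$.

Two product Poisson laws with means $f,f'$ have Hellinger affinity $\exp(-\frac12\sum(\sqrt f-\sqrt{f'})^2)$. Their total variation distance is therefore at most $(\sum(\sqrt f-\sqrt{f'})^2)^{1/2}$. So the two multisets of nonzero count vectors are within $0.1$ in total variation.

We now impose the frontiers exactly. Let $V_a$ be the total rate of the cells at atom $a$, and let $w_a=n\mu_b(a)$ be its mean. Multiply these rates by $w_a/V_a$. If $V_a=0$, create one cell of rate $w_a$ instead. The resulting numbers $P_i(x)=mt_xz_{x,i}/n$ are probability distributions with Blackwell measure exactly $\mu_b$.

Given the cells, this operation changes the law of the counts by at most $(\sum_a(\sqrt{V_a}-\sqrt{w_a})^2)^{1/2}$. Moreover,

$$\mathbb E(\sqrt{V_a}-\sqrt{w_a})^2\le\operatorname{Var}(V_a)/w_a=\mathbb E_{\Lambda_b}[t\mid z=a].$$

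By (ii), the average change is at most $0.01$. By (i) and Markov's inequality, more than $k$ cells are needed with probability at most $0.02$. On that event, use one cell per atom.

Finally, label the cells by a uniformly random permutation of $[k]$. The multiset of nonzero count vectors is then a sufficient statistic. The two data laws are within $0.1+2(0.01+0.02)<1/3$ in total variation, so no test has both errors at most $1/3$. Smaller samples can be obtained by thinning. ∎

### C.2 Constructing the Designs

**Lemma 16.** *Let $\mu_0,\mu_1$ be finitely supported positive measures with equal masses and equal means. Suppose no polynomial of degree below $D$ separates their supports, where $D\ge2$. Then they have finitely supported designs, with rates in $(0,1]$, that agree to order $D-1$.*

*Proof.* Let $S_0,S_1$ be the supports. The subspace $\{(-h|_{S_0},h|_{S_1}):\deg h<D\}$ contains no nonzero nonnegative vector. By Stiemke's theorem of the alternative, it is orthogonal to a strictly positive vector. So there are measures $w_b$ with support exactly $S_b$ that agree on all polynomials of degree below $D$. Scale them so that $w_b(a)<\mu_b(a)$ at every atom.

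Let $\rho$ be uniform on $\{1,\dots,D-1\}$. For each $a\in S_b$, we seek a positive measure on rates with mass $\mu_b(a)$ and with the moments of $w_b(a)\rho$ in orders $1,\dots,D-2$.

Put mass $\mu_b(a)-w_b(a)$ at a rate $u$. The $D-1$ conditions then determine the weights at $1,\dots,D-1$ through a Vandermonde system. At $u=0$ the solution is $w_b(a)\rho$, which is positive. It remains positive for small $u>0$.

The resulting designs satisfy the conditions for $2\le\ell<D$, by the choice of $w_b$. They satisfy the condition for $\ell=1$ because the masses and means agree. A common rescaling puts all rates in $(0,1]$. ∎

The next lemma lets us correct higher orders one at a time.

**Lemma 17.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $L\ge2$ and $0<\kappa=T/L^2\le1$. Then there are signed measures $\rho_1,\dots,\rho_L$ on $[c_0\kappa,T]$ such that*

$$\int t^{j-1}\,d\rho_\ell=\mathbb 1\{j=\ell\}\quad(1\le j\le L),\qquad\int(1+t)\,d|\rho_\ell|\le C_0\kappa^{1-\ell}.$$

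*Proof.* Bernstein's lemma states that a polynomial of degree at most $L$, bounded by one on $[-1,1]$, has modulus at most $\max_\pm|x\pm\sqrt{x^2-1}|^L$ at $x\in\mathbb C$. Map $[\kappa,T]$ affinely onto $[-1,1]$. The disc $|t|\le\kappa$ lands within $4/(L^2-1)$ of an endpoint. Hence the maximum of such a polynomial on this disc is at most an absolute constant $B\ge1$ times its maximum on $[\kappa,T]$. Put $c_0=1/(2B)$.

Let $\psi(t)=\sum_{j<L}\psi_jt^j$ satisfy $|\psi(t)|\le1+t$ on $[c_0\kappa,T]$, and write $\psi=\psi_0+tg$. On $[\kappa,T]$ we have $|g|\le(2+|\psi_0|)/\kappa$. On the disc we therefore have $|g|\le B(2+|\psi_0|)/\kappa$.

Evaluating at $c_0\kappa$ gives $|\psi_0|\le2+(2+|\psi_0|)/2$, so $|\psi_0|\le6$. Cauchy's estimates now give $|\psi_j|\le8B\kappa^{-j}$ for all $j$. Apply the Hahn–Banach and Riesz theorems to the functional $\psi\mapsto\psi_{\ell-1}$, in the norm $\sup|\psi(t)|/(1+t)$. ∎

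### C.3 The General Lower Bound

**Proposition 18.** *Let $\mu_0\ne\mu_1$ in $\mathcal M$ and $D\ge2$. Suppose no polynomial of degree below $D$ separates their supports. Put $\mu_\delta=(1-\delta)\mu_0+\delta\mu_1$. Then, for $0<\delta<1/2$,*

$$N_k(\mu_0,\mu_1)\ge ck^{1-1/D},\qquad N_k(\mu_\delta,\mu_{1-\delta})\ge\frac{ck\delta^{1/(D-1)}}{\log k}.\tag{5}$$

*If the supports share an interior point of $\Delta$, then also*

$$N_k(\mu_0,\mu_1)\ge cn_D,\qquad N_k(\mu_\delta,\mu_{1-\delta})\ge\frac{ck\delta^{1/(D-1)}}{\log(2+\delta\sqrt{n_D})}.\tag{6}$$

*Proof.* For (5), put $\mu_b'=\mu_b$ and $R=1$.

For (6), let $a$ be a common interior atom. Put $\beta=\frac12\min_b\mu_b(a)$ and $\mu_b'=\mu_b-\beta\delta_a$. To every design below, add a mask of mass $\beta$ at $a$ with $\eta=10^{-5}$, and let $R$ be its associated constant. The mask contributes at most $2\cdot10^{-5}$ to condition (ii).

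Apply Lemma 16 to $\mu_0',\mu_1'$ and multiply all rates by a small number $\tau$. Call the resulting designs $\Gamma_0,\Gamma_1$.

*The first bounds.* Use these designs with $L=D-1$, and take $n=c\tau k$ so that (i) holds. Condition (ii) holds for small $\tau$. Also $E_R\le C\tau^{D-1}$. So (iii) holds when $n\tau^{D-1}$ is small, or, with the mask, when $n\tau^{2D-2}$ is small. These allow $n\asymp k^{1-1/D}$ and $n\asymp n_D$, respectively.

*The second bounds.* Let $L\ge D$. Take $T$ as in (4) with $\theta=1/2$, so that $\kappa=T/L^2\asymp1/L$. Put $\tau=c_1\kappa\delta^{1/(D-1)}$ for a small constant $c_1$.

Let $\sigma_\ell$ be the $z$-marginal of $(1-2\delta)t^{\ell-1}(\Gamma_1-\Gamma_0)$. Its total variation norm is at most $2\tau^{\ell-1}$. Define

$$\Xi=\sum_{\ell=D}^L\rho_\ell\otimes\sigma_\ell .$$

By Lemma 17,

$$\int(1+t)\,d|\Xi|\le2C_0\sum_{\ell\ge D}(\tau/\kappa)^{\ell-1}\le Cc_1\delta.\tag{7}$$

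Each $\rho_\ell$ in this sum has total mass zero. So the positive and negative parts $\Xi^+,\Xi^-$ have the same $z$-marginal $\xi$. For small $c_1$, (7) gives $\xi\le\delta(\mu_0'+\mu_1')$. Place the remainder $\delta(\mu_0'+\mu_1')-\xi$ at rate $\tau$, and call this measure $\Omega$. Set

$$\Lambda_0=(1-2\delta)\Gamma_0+\Xi^++\Omega,\qquad\Lambda_1=(1-2\delta)\Gamma_1+\Xi^-+\Omega .$$

Together with the mask, if there is one, these are designs for $\mu_\delta$ and $\mu_{1-\delta}$. Their difference is $(1-2\delta)(\Gamma_1-\Gamma_0)-\Xi$, so they agree to order $L$.

Outside the mask all rates are at least $c\tau$, so (i) holds with $n=c\tau k$. Every atom has mass at least $c\delta$, so (7) gives (ii) for small $c_1$. For $\ell>L$,

$$\int t^{\ell-1}\,d|\Lambda_1-\Lambda_0|\le2\tau^{\ell-1}+\delta T^{\ell-1}\le3\delta T^{\ell-1}.$$

By (4), $E_R\le C\delta2^{-L}$. Without the mask, (iii) holds for $L=\lceil C\log k\rceil$.

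With the mask, put $y=\delta\sqrt{n_D}$. Since $n\le k\delta^{1/(D-1)}=n_Dy^{1/(D-1)}$, we have $\delta\sqrt n\le(2+y)^2$. So (iii) holds for $L=\lceil C\log(2+y)\rceil$. In both cases $n\asymp k\delta^{1/(D-1)}/L$, as claimed. ∎

## D Proofs of the Main Results

### D.1 Proof of Theorem 3

Suppose $S_0=S_1$. The segment from $\mu_0$ to $\mu_1$ can then be extended slightly at both ends within $\mathcal M$. Its new endpoints have equal means, so no affine function separates their supports. Apply the second bound in (5) to these endpoints, with $D=2$ and a fixed $\delta$. Proposition 13 gives the matching upper bound.

Suppose $S_0\ne S_1$. The lower bounds are the first bounds in (5) and (6). For the upper bounds, exchange the hypotheses if necessary so that $S_1\setminus S_0\ne\emptyset$. Take $h$ from Lemma 9, writing each factor $z-b$ as $(1-b)z_1-bz_2$. Use the statistic $U=U(h)$ for this product, with $r=1$ and $n\le k$.

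Under $\mu_0$ we have $\mathbb EU\le0$. Under $\mu_1$, (2) gives $\mathbb EU\ge cn(n/k)^{D-1}$. In both cases $\operatorname{Var}U\le Cn$. Hence $n=Cn_D$ suffices.

Now assume that all common atoms lie in $\{0,1\}$. A cell at a common atom has $U_x=0$ almost surely, because one of its factors vanishes. For every other cell, $|h(z_x)|\ge c$, and the sign of $h(z_x)$ is fixed by the hypothesis. Lemma 12 then gives $\operatorname{Var}U\le C|\mathbb EU|$.

Take $n=C'k^{1-1/D}$ with $C'$ large. Under $\mu_1$, the mean is a large constant, so $U>0$ with probability at least $2/3$. Under $\mu_0$, either $S_0\subset S_1$ and $U=0$, or the same argument gives $U<0$ with probability at least $2/3$. Decide for $\mu_1$ when $U>0$. ∎

### D.2 Proof of Theorems 5 and 7

*Case (a).* The lower bound is Theorem 3 for $\mu_\perp$ and $\delta_{1/2}$. For the upper bound, reject when some cell occurs in both samples. This never happens under the null.

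Put $u_x=t_x\min\{z_x,1-z_x\}$. Under the alternative, Lemma 10 gives $\sum_xu_x\ge cn$. The acceptance probability is at most $\exp(-\sum_x\psi(u_x))$, where $\psi(u)=u-\log(2-e^{-u})$. This function is increasing and convex, and $\psi(u)\sim u^2$ at zero. By Jensen's inequality, $n=C\sqrt k$ suffices.

*Case (b) and Theorem 7.* Let $\mu\in A$ have support $S$. Every $\nu\in\mathcal M(S)$ is a limit of measures $(1-w)\nu+w\mu$ with support $S$. Hence $\mathcal M(S)\subset A$. Define

$$h_\mu(z)=z^{\mathbb 1\{0\in S\}}(1-z)^{\mathbb 1\{1\in S\}}\prod_{a\in S\cap(0,1)}(z-a)^2 .$$

This polynomial has degree at most $D$ and vanishes on $S$. On $[0,1]$ it satisfies $\operatorname{dist}(z,S)^D\le h_\mu(z)\le1$. By Lemma 10, the family $\{h_\mu:\mu\in A\}$ meets the hypotheses of Proposition 14. This gives the upper bound.

For the lower bound, choose $\mu_0\in A$ of index $D$ with $v\ge1$ interior atoms. This is possible because $A\ne\{\mu_\perp\}$. Form $S_1$ by adding to $S_0=\operatorname{supp}\mu_0$ one point from each of the $v+1$ components of $(0,1)\setminus S_0$. This set has points on both sides of $1/2$, so it is the support of some $\mu_1\in\mathcal M$.

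The index of $\mu_1$ exceeds $D$, so $\mu_1\notin A$. By Lemma 9, the least separating degree is $|S_0|+v=D$. Moreover $W(\mu_\delta,A)\le\delta$, while $W(\mu_{1-\delta},A)\ge W(\mu_1,A)-\delta\ge\varepsilon$ for small $\varepsilon$ and $\delta$. The two bounds in (6) give the two terms of $\mathcal R_D(k,\delta)$.

*Case (c).* Fix $\nu\notin A$ and let $\varepsilon\le W(\nu,A)/2$. Given $d$, choose $\mu_0\in A$ with more than $d$ atoms, and put $\mu_1=(1-\varepsilon)\nu+\varepsilon\mu_0$. Then $W(\mu_1,A)\ge\varepsilon$. Any separating polynomial vanishes on $\operatorname{supp}\mu_0$, so it has degree above $d$.

By (5), $N_k(A;\varepsilon)\ge c_dk^{1-1/(d+1)}$ for every $d$. Proposition 13 gives the upper bound.

*Case (d).* There are $\mu_0\in A$ and $\mu_1\notin A$ with the same support. Apply Theorem 3 and Proposition 13. ∎

### D.3 Proof of Proposition 6

*Lower bounds.* Let $2\le L\le\log k$. Take distinct points $a_0,\dots,a_L\in S$ and $K\ge1$ such that

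$$\sum_{i=0}^{\ell}\ \prod_{j\le\ell,\,j\ne i}|a_i-a_j|^{-1}\le K^{\ell-1}\qquad(2\le\ell\le L).$$

We claim that

$$N_k(\mathcal M(S);\varepsilon)\ge ck^{1-1/L}/(LK),\tag{8}$$

with $c$ independent of $L$ and $K$.

Fix $\mu_0\in\mathcal M(S)$ and $\mu_1\in\mathcal M\setminus\mathcal M(S)$. Choose $\nu\in\mathcal M(S)$ with at most $L+3$ atoms and $\nu(a_i)\ge c2^{-i}$. To obtain it, put the remaining mass on two fixed points of $S$ on opposite sides of $1/2$. Then $(\mu_0+\nu)/2$ has the property, while $(\mu_1+\nu)/2$ is at distance at least $\frac12\int\operatorname{dist}(z,S)\,d\mu_1>0$ from it.

Lagrange interpolation gives a signed measure $\sigma_\ell$ on $\{a_0,\dots,a_\ell\}$ that agrees with $(\mu_1-\mu_0)/2$ on polynomials of degree at most $\ell$. Its norm is at most $K^{\ell-1}$.

In (4), take $R=1$ and $\theta=c_1k^{-1/L}$. Put $\kappa=T/L^2$, $\tau=c_2\kappa/K$, and

$$\Xi=\sum_{\ell=2}^L\tau^{\ell-1}\rho_\ell\otimes\sigma_\ell .$$

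By Lemma 17, $\int_{z=a_i}(1+t)\,d|\Xi|\le Cc_2^{\max\{i,2\}-1}$. For small $c_2$, the common marginal $\xi$ of $\Xi^\pm$ is therefore at most $\nu/2$. Set

$$\Lambda_0=\delta_\tau\otimes\big(\tfrac12(\mu_0+\nu)-\xi\big)+\Xi^+,\qquad\Lambda_1=\delta_\tau\otimes\big(\tfrac12(\mu_1+\nu)-\xi\big)+\Xi^- .$$

These designs agree to order $L$. We check Lemma 15 with $n=\tau k/100$.

- All rates are at least $\tau$, which gives (i).
- The sum in (ii) is at most $(L+C)\tau+C\sum_i2^ic_2^{\max\{i,2\}-1}$. This is small because $\tau\le c_2/L$.
- By (4), $nE_1\le Cn\theta^L\le Cc_1^L$, which gives (iii) for small $c_1$.

This proves (8).

For (a), list the endpoints and dyadic points of an interval $I\subset S$ by increasing denominator. The first $\ell+1$ points are separated by at least $|I|/(2\ell)$. So the interpolation sum is at most

$$\sum_i\frac{(2\ell/|I|)^\ell}{i!\,(\ell-i)!}\le(4e/|I|)^\ell .$$

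Thus $K$ can be constant. Take $L=\lfloor\log k\rfloor$ in (8).

For (b), put $a_j=(1+e^{-\alpha j})^{-1}$. The points $a_0,\dots,a_\ell$ are separated by at least $ce^{-\alpha\ell}$, so $K=e^{CL}$ is admissible. Take $L=\lceil\sqrt{\log k}\rceil$ in (8).

*Upper bounds.* Part (a) follows from Proposition 13.

For (b), let $L=\lceil\sqrt{\log k}\rceil$ and $h(z)=\prod_{|j|\le L}(z-a_j)^2$, which has degree $D=4L+2$. If $z>a_L$, then $|z-a_j|\le e^{-\alpha j}$ for $1\le j\le L$. By symmetry, $h\le e^{-\alpha L^2}$ on all of $S$.

Use $U(h)$ for this product, with $r=1$ and $n=ke^{-c_1L}$, where $c_1<\min\{\alpha/5,1/10\}$. Its mean under the null is at most $ne^{-\alpha L^2}$. By Lemma 12, its standard deviation is $O(\sqrt{Dn})=nk^{-1/2+o(1)}$.

Under the alternative, Lemma 10 and (2) give a mean of at least $n(cn/k)^D\ge ne^{-5c_1L^2}$ for large $k$. This dominates both preceding quantities. The total sample size is $Dn\le k\exp(-c\sqrt{\log k})$. ∎

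### D.4 Proof of Theorem 8

*Upper bounds.* An algebraic set $Z$ is the zero set in $\Delta$ of a finite sum of squares $h$. In part (b), take $h=g^2$. We claim that $\int h\,d\nu$ is bounded away from zero when $W(\nu,\mathcal M(Z))\ge\varepsilon$.

Otherwise, a sequence of such measures converges to a probability measure on $Z$ whose mean is the center of $\Delta$. Partition $Z$ into pieces of small diameter. By Carathéodory's theorem, the limit measure on each piece can be replaced by a finitely supported measure on that piece with the same mass and mean. The limit is therefore at distance zero from $\mathcal M(Z)$, a contradiction.

Since $h$ is bounded, Proposition 14 applies with $\mathcal H=\{h\}$. For the remaining properties, Proposition 13 applies.

*Lower bound in (a).* Let $S$ be the union of the supports of the members of $A$. Let $Z$ be the smallest algebraic set containing $S$, so that $A\subset\mathcal M(Z)$. If the inclusion is strict, fix $\nu\in\mathcal M(Z)\setminus A$ and let $\varepsilon\le W(\nu,A)/2$.

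Given $d$, finite dimensionality provides a finite set $S'\subset S$ such that every polynomial of degree at most $d$ vanishing on $S'$ vanishes on $Z$. By convexity, some $\mu_0\in A$ has support containing $S'$. Put $\mu_1=(1-\varepsilon)\nu+\varepsilon\mu_0$, which is at distance at least $\varepsilon$ from $A$.

A separating polynomial of degree at most $d$ would vanish on $S'$, hence on $Z$, and hence on both supports. So none exists. By (5), $N_k(A;\varepsilon)\ge c_dk^{1-1/(d+1)}$ for every $d$.

*Lower bound in (b).* Let $a$ be the given interior zero of $g$. Near $a$, the set $Z$ is a smooth hypersurface patch across which $g$ changes sign. Since $g$ is irreducible, it divides every polynomial that vanishes on such a patch.

Suppose $h\ne0$ is nonnegative on $\Delta$ and vanishes on $Z$. Then $h=gh_1$. The sign change of $g$ forces $h_1$ to vanish on the patch as well. Thus $g^2$ divides $h$, and $\deg h\ge2d$.

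It follows that every nonzero polynomial of degree below $2d$ that vanishes on $Z$ is negative somewhere in $\Delta$. By compactness of the unit sphere in this space, one finite set $Y\subset\Delta$ contains such a point for each of them.

Choose a finite set $S'\subset Z$ containing $a$, such that vanishing on $S'$ implies vanishing on $Z$ in degrees below $2d$. The assumption on the center gives $\mu_0\in\mathcal M(Z)$ whose support contains $S'$. Choose $\mu_1\in\mathcal M$ whose support contains $\operatorname{supp}\mu_0$, the set $Y$, and a point outside $Z$.

A separating polynomial of degree below $2d$ would vanish on $Z$ and be nonnegative on $Y$, which is impossible. The two supports share the interior point $a$, so (6) applies with $D=2d$, as in Section D.2. ∎
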